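\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\def\E{\mathbf E}
\def\M{\mathcal M}
\def\X{\mathcal X}
\def\R{\mathbb R}
\def\diam{\mathop{\rm diam}}

\begin{document}
\pagestyle{plain}

\title{\Large \bf Choosing the Lipschitz Constant \\
for Approximate Lipschitz Embedding \\ of Support Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Lipschitz Embedding (ALE) minimizes raw stress over $K$-Lipschitz maps into $\R^d$. It has been proposed for inference on random dot product graphs whose latent positions lie on an unknown manifold. We determine how large $K$ must be for ALE to fit every manifold that unconstrained embedding fits. The answer is the projection constant $\lambda_d$ of Euclidean space, which is $1$, $4/\pi$, and $3/2$ in the first three dimensions. As the optimal unconstrained normalized stress tends to zero, the worst-case normalized stress of ALE tends to exactly $(1-K/\lambda_d)_+^2$. For every fixed $K>\lambda_d$, on manifolds of diameter at most one and optimal raw stress at most $s$, the worst-case raw stress of ALE has exact order $s^{\min\{1/2,\,2/(d+1)\}}$. The same holds at $K=\lambda_d$, except for a logarithmic gap when $d=3$. For $d\geq 2$, the choice $K=1$ is adequate for all sampling distributions on a given closed manifold if and only if its sectional curvature is nonnegative.
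\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{intro}

Most statistical procedures expect their data to be points in Euclidean space. When the data lie on a curved manifold, one often replaces them with a Euclidean configuration that has nearly the same interpoint distances. Multidimensional scaling constructs such configurations, for example by minimizing Kruskal's raw stress \cite{Kruskal}. Isomap \cite{Isomap} applies multidimensional scaling to Riemannian distances estimated from a sample.

Trosset and Priebe \cite{TP26} built decision rules for random dot product graphs (RDPGs) along these lines. The latent positions lie on an unknown support manifold, auxiliary vertices are used to estimate its distances, and a decision is computed from an embedding of those distances in $\R^d$. Each rule is compared to an oracle that is meant to capture all of the manifold's $d$-dimensional Euclidean structure. Two of their strategies embed the whole graph. Complete graph embedding (CGE) minimizes raw stress without constraints. Approximate Lipschitz Embedding (ALE), introduced in \cite{TP24}, forbids any distance to be stretched by more than a factor $K$.

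The constraint supplies the equicontinuity needed for uniform convergence, but it also changes the oracle. The convergence theory takes $K$ as given. We ask how large $K$ must be for the ALE oracle to find the Euclidean structure that the CGE oracle finds, and how much fit is lost when it does. Because a good embedding nearly preserves distances, one might expect $K=1$ to suffice. Because stress is an average while the constraint governs every pair, one might instead expect that no $K$ serves for all manifolds. For $d\geq 2$ both expectations are wrong. There is a sharp threshold at
\begin{equation}
\lambda_d=\frac{d\,\Gamma(d/2)}{\sqrt{\pi}\,\Gamma((d+1)/2)};
\qquad
\lambda_1=1,\quad \lambda_2=\frac4\pi,\quad \lambda_3=\frac32,\quad
\lambda_d\sim\sqrt{2d/\pi}.
\label{eq:lambda}
\end{equation}
We compute the exact worst-case loss below the threshold and the exact order of the loss above it. We also show that a lower bound on curvature permits a smaller $K$.

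The number $\lambda_d$ is the projection constant of Euclidean space, computed by Gr\"unbaum \cite{Grunbaum} and Rutovitz \cite{Rutovitz}. By work of Lindenstrauss \cite{Lindenstrauss}, it is also the factor lost in extending $\R^d$-valued Lipschitz maps; see Rieffel \cite{Rieffel}. These are the closest earlier results, and we use their averaging and differentiation arguments. They begin, however, with a map that is already Lipschitz on some subset. A map of arbitrarily small stress can violate the constraint on a perfect matching of half of the sample, as it does in Section~\ref{twins}. The perturbation bounds for classical scaling and trilateration in \cite{AJP} do begin with mean squared error, but the trilateration bounds deteriorate as the configuration becomes thin. Our main technical result shows that every map of small stress is close in mean square to a $\lambda_d$-Lipschitz map, uniformly over metric spaces of bounded diameter and over sampling distributions.

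Section~\ref{ale} defines the embedding problems and recalls what we need about Lipschitz extension. Section~\ref{repair} converts maps of small stress to Lipschitz maps, and Section~\ref{obstruct} constructs spaces that limit what any such conversion can achieve. Section~\ref{price} combines these findings in our main results, Theorems \ref{thm:threshold}, \ref{thm:rate}, and \ref{thm:curv}. Section~\ref{discuss} discusses their use and their limitations.

\section{Approximate Lipschitz Embedding}
\label{ale}

Fix the embedding dimension $d\geq1$. By a {\em space}\/ we mean a triple $\X=(X,\Delta,P)$, where $(X,\Delta)$ is a compact metric space and $P$ is a Borel probability measure, not necessarily of full support. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_P$ for the norm of $L^2(P\times P)$. For a Borel map $f:X\to\R^d$, let $D_f(x,y)=\|f(x)-f(y)\|$.

\begin{defn}[optimal stress]
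The raw stress of $f$ is $\sigma(f)=\|D_f-\Delta\|_P^2$. For $0<K<\infty$, let
\[
S_\infty=\inf_f\sigma(f),\qquad
S_K=\min\{\sigma(g): g \mbox{ is $K$-Lipschitz on } X\},\qquad
V=\|\Delta\|_P^2 .
\]
When $V>0$, we call $S_\infty/V$ and $S_K/V$ the normalized stresses of CGE and ALE.
\end{defn}
The minimum exists by the Arzel\`a-Ascoli Theorem. Multiplying $\Delta$ by $a$ multiplies all three quantities by $a^2$. The triangle inequality for $\|\cdot\|_P$ and the bound $|D_g-D_f|\leq D_{g-f}$ give
\begin{eqnarray}
\sigma(g)^{1/2} & \leq & \sigma(f)^{1/2}+\left(2\int\|g-f\|^2\,dP\right)^{1/2},
\label{eq:perturb}\\
\sigma(ag)^{1/2} & \leq & a\,\sigma(g)^{1/2}+(1-a)V^{1/2}\qquad(0\leq a\leq1).
\label{eq:shrink}
\end{eqnarray}

\begin{defn}[support model]
A support model of dimension $p$ is a space in which $X$ is a smooth, closed, connected Riemannian $p$-manifold, $\Delta$ is Riemannian distance, and $P$ has a smooth and strictly positive density.
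\end{defn}
By Nash's embedding theorem, every support model can, after rescaling, be placed in the nonnegative orthant of a Euclidean unit ball. It then supplies a support manifold and an auxiliary distribution for an RDPG, and $S_\infty$ and $S_K$ are the stresses of the two oracles in \cite{TP26}. Our upper bounds hold for all spaces, so they apply equally to the shortest path distances and the empirical measure computed from an observed graph.

\subparagraph{Remark}
In \cite{TP24,TP26}, the constraint $D_g\leq K\Delta$ is imposed for almost all pairs. This gives the same value of $S_K$ when $P$ has full support. Almost every $x$ satisfies the constraint with almost every $y$. If $x$ and $x'$ are two such points, then letting $y\to x$ through points that are good for both gives $D_g(x,x')\leq K\Delta(x,x')$. Thus $g$ agrees almost everywhere with a $K$-Lipschitz map on $X$.

\begin{defn}[extension constant]
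A number $\Lambda\geq1$ is an extension constant for $X$ if every $L$-Lipschitz map from a finite subset of $X$ to $\R^d$ has a $\Lambda L$-Lipschitz extension to $X$.
\end{defn}

Let $\nu$ denote the uniform distribution on the unit sphere of $\R^d$. For any unit vector $u$,
\[
d\int\theta\theta^\top\,\nu(d\theta)=I
\qquad\mbox{and}\qquad
d\int|u^\top\theta|\,\nu(d\theta)=\lambda_d .
\]
The following averaging argument is classical \cite{Grunbaum,Rieffel}.

\begin{lemma}
For each unit vector $\theta$, let $g_\theta:X\to\R$ be $1$-Lipschitz, with $g_\theta(x)$ bounded and measurable in $\theta$. Then $g=d\int\theta g_\theta\,\nu(d\theta)$ is $\lambda_d$-Lipschitz, and
\[
\|g(x)-z\|^2\leq d\int\left(g_\theta(x)-\theta^\top z\right)^2\nu(d\theta)
\]
for all $x\in X$ and $z\in\R^d$. Moreover, $\lambda_d$ is an extension constant for every $X$.
\label{lm:average}
\end{lemma}

\subparagraph{Proof}
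For a unit vector $u$, we have $u^\top(g(x)-g(y))\leq d\int|u^\top\theta|\,\Delta(x,y)\,\nu(d\theta)$, which gives the Lipschitz bound. The second bound follows from the Cauchy-Schwarz inequality and the identity $u^\top(g(x)-z)=d\int(u^\top\theta)(g_\theta(x)-\theta^\top z)\,\nu(d\theta)$. To extend a $1$-Lipschitz $f$ from a finite set $Y$, use McShane's \cite{McShane} functions $g_\theta(x)=\min_{y\in Y}\{\theta^\top f(y)+\Delta(x,y)\}$.
\hfill $\Box$

\bigskip

Curvature bounds provide other extension constants.

\begin{theorem}[\cite{LS}; see also \cite{AKP}, Theorem 5.4]
Let $\M$ be a complete connected Riemannian manifold with sectional curvature at least $-\kappa^2$, where $\kappa\geq0$. Every $1$-Lipschitz map from a subset of $\M$ to a complete simply connected manifold of constant curvature $-\kappa^2$ has a $1$-Lipschitz extension to $\M$.
\label{thm:LS}
\end{theorem}

\begin{cor}
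If, in addition, $\diam\M\leq1$, then $\Lambda=\sinh(\kappa)/\kappa$ (read as $1$ when $\kappa=0$) is an extension constant for $\M$.
\label{cor:LS}
\end{cor}

\subparagraph{Proof}
Translate a given $1$-Lipschitz map $f$ so that its values lie in the unit ball of $\R^d$, viewed as a tangent space of the model of curvature $-\kappa^2$. The exponential map is $\Lambda$-Lipschitz on that ball, and its inverse is $1$-Lipschitz everywhere. Extend $\exp(f/\Lambda)$ by Theorem~\ref{thm:LS}, then compose with $\Lambda\exp^{-1}$.
\hfill $\Box$

\section{Repairing an Embedding}
\label{repair}

Throughout this section, $\diam X\leq1$, $0<s\leq1$, and $f:X\to\R^d$ satisfies $\sigma(f)\leq s$. Set
\[
\beta=\min\left\{\frac12,\frac2{d+1}\right\}.
\]
We construct a Lipschitz map near $f$ in three steps.

\medskip
{\bf 1}. If $f$ stretches a pair, then any point embedded beyond one end of the pair must have a poorly fitted distance to one of the two. We call such points witnesses. They yield a Lipschitz inequality with an additive tolerance $r(x)$.

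\medskip
{\bf 2}. A large tolerance is needed only at points that are poorly fitted or have few witnesses. Points with few witnesses are exposed from some direction, and a count in $d-1$ dimensions shows that there cannot be many of them.

\medskip
{\bf 3}. Lipschitz extension removes the tolerance while moving each point by $O(r(x))$.

\subsection{By counting witnesses}

We first bound $f$. Choose $x_0$ with $\int(D_f(x_0,y)-\Delta(x_0,y))^2P(dy)\leq s$ and translate so that $f(x_0)=0$. Then $(\|f(y)\|-1)_+\leq|D_f(x_0,y)-\Delta(x_0,y)|$. Projecting $f$ onto the unit ball therefore changes it by at most $s$ in mean square, and by (\ref{eq:perturb}) the new stress is at most $6s$. As $s\leq s^\beta$, it suffices to approximate the projected map. We henceforth assume that $\|f\|\leq1$, write $D=D_f$, and put
\[
e(x)^2=\int\left(D(x,y)-\Delta(x,y)\right)^2P(dy),
\qquad\mbox{so that}\qquad
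\int e^2\,dP\leq6s.
\]

\begin{lemma}
Suppose that $e(x')\leq e(x)$, that $t>0$, and that the Borel set $T$ satisfies $e(x)^2<t^2P(T)$. Then some $y\in T$ satisfies $D(x',y)-D(x,y)\leq\Delta(x,x')+2t$.
\label{lm:witness}
\end{lemma}

\subparagraph{Proof}
By the triangle inequality for $\Delta$,
\[
D(x',y)-D(x,y)\leq\Delta(x,x')+|D-\Delta|(x,y)+|D-\Delta|(x',y).
\]
The average over $T$ of the sum of the last two terms is at most $(e(x)+e(x'))/\sqrt{P(T)}<2t$.
\hfill $\Box$

\bigskip

For a unit vector $\theta$, let $\Pi_\theta$ denote orthogonal projection onto $\theta^\perp$. The next lemma is a second-moment count of overlaps, a device familiar from C\'ordoba's work on maximal functions \cite{Cordoba}.

\begin{lemma}
Fix a unit vector $\theta$ and $\gamma\in(0,1]$. Let $A\subset X$ be Borel, let $r:A\to(0,1]$ be Borel with finitely many values, and let $T(x)$ be the sections of a Borel subset of $A\times X$. Suppose that, for all $x,y\in A$,
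\begin{itemize}
\item[(i)] $r(x)^2P(T(x))\leq4e(x)^2$; and
\item[(ii)] if $\|\Pi_\theta(f(x)-f(y))\|\leq\gamma\max\{r(x),r(y)\}$, then $y\in T(x)$ or $x\in T(y)$.
\end{itemize}
Then, for a constant $C$ that depends only on $d$ and $\gamma$,
\[
\left(\int_Ar^2\,dP\right)^2\leq C\left(\max_Ar^{3-d}\right)\int_Ae^2\,dP .
\]
\label{lm:count}
\end{lemma}

\subparagraph{Proof}
Let $Q_x\subset\theta^\perp$ be the closed ball with center $\Pi_\theta f(x)$ and radius $\gamma r(x)/2$. Its $(d-1)$-dimensional volume is $v\,r(x)^{d-1}$, where $v=v(d,\gamma)>0$. (If $d=1$, then $\theta^\perp$ is a point of volume one.) Define
\[
F(u)=\int_Ar(x)^{3-d}\,1_{Q_x}(u)\,P(dx),
\qquad\mbox{so that}\qquad
\int_{\theta^\perp}F=v\int_Ar^2\,dP .
\]
Let $h=\max_Ar^{3-d}$. The volume of $Q_x\cap Q_y$ is at most that of the smaller ball, and (ii) applies whenever the balls meet. Hence
\[
r(x)^{3-d}r(y)^{3-d}\,{\rm vol}(Q_x\cap Q_y)\leq
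vh\left[r(x)^21_{T(x)}(y)+r(y)^21_{T(y)}(x)\right].
\]
Integrating over $A\times A$ and using (i) gives $\int F^2\leq8vh\int_Ae^2\,dP$. Because $F$ vanishes outside the ball of radius $2$, the Cauchy-Schwarz inequality completes the proof.
\hfill $\Box$

\bigskip

We will use the following construction twice. Let $t_j=2^{-j}$ and let $J$ be the least positive integer for which $t_J\leq s^{1/(d+1)}$. Put $H=\max\{1,t_J^{3-d}\}$. Since $t_J\geq s^{1/(d+1)}/2$,
\begin{equation}
t_J^2\leq s^\beta\qquad\mbox{and}\qquad\sqrt{Hs}\leq2^ds^\beta .
\label{eq:scales}
\end{equation}
Suppose that we are given finitely many families of witness sets $T_i(x,t)$. Say that $x$ is {\em secure at scale $t$}\/ if $e(x)^2<t^2P(T_i(x,t))$ for every $i$. Let $r(x)$ be the smallest of $t_1,\ldots,t_J$ at which $x$ is secure, and let $r(x)=t_0=1$ if there is none. If $r(x)>t_J$, then $x$ is not secure at scale $r(x)/2$. Thus the sets
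\begin{equation}
A_i=\left\{x:\ r(x)>t_J,\ \ r(x)^2P\left(T_i(x,r(x)/2)\right)\leq4e(x)^2\right\}
\label{eq:Ai}
\end{equation}
cover $\{r>t_J\}$, and each satisfies condition (i) of Lemma~\ref{lm:count} with $T(x)=T_i(x,r(x)/2)$. In both applications the relation $y\in T_i(x,t)$ is Borel, hence so are $r$ and the $A_i$.

\subsection{Above an extension constant}

\begin{theorem}
Suppose that $\diam X\leq1$ and $\sigma(f)\leq s$, where $0<s\leq1$. Let $\Lambda$ be an extension constant for $X$ and let $K>\Lambda$. Then some $K$-Lipschitz $g:X\to\R^d$ satisfies $\int\|g-f\|^2\,dP\leq Cs^\beta$, where $C$ depends only on $d$, $K$, and $\Lambda$.
\label{thm:margin}
\end{theorem}

\subparagraph{Proof}
Choose $\alpha\in(0,1/4)$ and $B\geq1$ so that $L=1/(1-2\alpha)$ satisfies $L(1+4/B)\Lambda\leq K$. For each $\theta$ in a finite $\alpha$-net of the unit sphere, define a cone and a family of witness sets by
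\begin{eqnarray*}
\Gamma_\theta & = & \{a\omega:\ a\geq0,\ \|\omega\|=1,\ \|\omega-\theta\|\leq\alpha\},\\
T_\theta(x,t) & = & \{y:\ {\rm dist}(f(y)-f(x),\Gamma_\theta)\leq t\}.
\end{eqnarray*}
Construct $r$ and the sets $A_\theta$ as in (\ref{eq:Ai}).

First we show that, for all $x,x'\in X$,
\begin{equation}
D(x,x')\leq L\left[\Delta(x,x')+4\max\{r(x),r(x')\}\right].
\label{eq:almost}
\end{equation}
By symmetry, assume that $e(x')\leq e(x)$. As $D\leq2$, we may also assume that $t=r(x)<1$ and $D(x,x')>0$. Let $u=(f(x)-f(x'))/D(x,x')$ and choose $\theta$ in the net within $\alpha$ of $u$. If $y\in T_\theta(x,t)$, then $f(y)-f(x)=a\omega+\xi$, where $a\geq0$, $\|\xi\|\leq t$, and the unit vector $\omega$ satisfies $\omega^\top u\geq1-2\alpha$. Therefore $D(x,y)\leq a+t$ and
\[
D(x',y)\geq\omega^\top(f(y)-f(x'))\geq a-t+(1-2\alpha)D(x,x').
\]
Since $x$ is secure at scale $t$, Lemma~\ref{lm:witness} gives $(1-2\alpha)D(x,x')\leq\Delta(x,x')+4t$, which proves (\ref{eq:almost}).

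Next we check condition (ii) of Lemma~\ref{lm:count} on $A_\theta$, with $\gamma=\alpha/4$. Suppose that $r(x)\geq r(y)$ and that $w=f(y)-f(x)$ satisfies $\|\Pi_\theta w\|\leq\alpha r(x)/4$. If $\|w\|\leq r(x)/2$, then $y\in T(x)$. Otherwise $\|\Pi_\theta w\|\leq\alpha\|w\|/2$, so that $w/\|w\|$ lies within $\alpha$ of $\theta$ or of $-\theta$. In the first case $y\in T(x)$, and in the second $x\in T(y)$. Lemma~\ref{lm:count} and (\ref{eq:scales}) now give
\begin{equation}
\int r^2\,dP\leq t_J^2+\sum_\theta\int_{A_\theta}r^2\,dP\leq t_J^2+C\sqrt{Hs}\leq C's^\beta .
\label{eq:r2}
\end{equation}

Finally, select a finite set $Y\subset X$ greedily. Take the values $t$ of $r$ in increasing order. At value $t$, keep selecting points $x$ with $r(x)=t$ whose distance from every previously selected point is at least $Bt$. By compactness, each stage ends. Distinct points of $Y$ satisfy $\Delta(x,x')\geq B\max\{r(x),r(x')\}$, so (\ref{eq:almost}) shows that $f$ is $L(1+4/B)$-Lipschitz on $Y$. Extend this restriction to a $K$-Lipschitz map $g$ on $X$. For each $x\in X$ there is an $x'\in Y$ with $r(x')\leq r(x)$ and $\Delta(x,x')<Br(x)$. Hence
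\[
\|g(x)-f(x)\|\leq K\Delta(x,x')+D(x,x')\leq(KB+LB+4L)\,r(x),
\]
and the theorem follows from (\ref{eq:r2}).
\hfill $\Box$

\subsection{At the projection constant}

Theorem~\ref{thm:margin} covers every $K>\lambda_d$. To reach $\lambda_d$ itself, we repair each one-dimensional projection of $f$ separately, using half-cylinders instead of cones.

\begin{theorem}
Suppose that $\diam X\leq1$ and $\sigma(f)\leq s$, where $0<s\leq1$. Then some $\lambda_d$-Lipschitz $g:X\to\R^d$ satisfies
\[
\int\|g-f\|^2\,dP\leq
\left\{\begin{array}{ll}
Cs^\beta & \mbox{if } d\neq3,\\
C\sqrt{s\log(2/s)} & \mbox{if } d=3,
\end{array}\right.
\]
where $C$ depends only on $d$.
\label{thm:endpoint}
\end{theorem}

\subparagraph{Proof}
Fix a unit vector $\theta$, let $f_\theta=\theta^\top f$, and construct $r$ and $A_\pm$ from the two families
\[
T_\pm(x,t)=\left\{y:\ \|\Pi_\theta(f(y)-f(x))\|\leq t,\ \ \pm(f_\theta(y)-f_\theta(x))\geq0\right\}.
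\]
We claim that
\begin{equation}
|f_\theta(x)-f_\theta(x')|\leq\Delta(x,x')+3\max\{r(x),r(x')\}.
\label{eq:scalar}
\end{equation}
As before, assume that $e(x')\leq e(x)$ and $t=r(x)<1$. Choose the sign for which $\pm(f_\theta(x)-f_\theta(x'))\geq0$. Every $y\in T_\pm(x,t)$ satisfies
\begin{eqnarray*}
D(x,y) & \leq & |f_\theta(y)-f_\theta(x)|+t,\\
D(x',y) & \geq & |f_\theta(y)-f_\theta(x)|+|f_\theta(x)-f_\theta(x')|,
\end{eqnarray*}
so Lemma~\ref{lm:witness} gives (\ref{eq:scalar}). It follows that the $1$-Lipschitz function
\[
g_\theta(x)=\inf_{x'\in X}\left\{f_\theta(x')+3r(x')+\Delta(x,x')\right\}
\]
satisfies $|g_\theta-f_\theta|\leq3r$.

On each set $A_{\pm,j}=A_\pm\cap\{r=t_j\}$, condition (ii) of Lemma~\ref{lm:count} holds with $\gamma=1/2$, because any two values of $f_\theta$ are comparable. By that lemma and the Cauchy-Schwarz inequality,
\[
\int r^2\,dP\leq t_J^2+C\sum_{\pm}\sum_{j=0}^{J-1}\left(t_j^{3-d}\int_{A_{\pm,j}}e^2\,dP\right)^{1/2}
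\leq t_J^2+C'\left(s\sum_{j=0}^{J-1}t_j^{3-d}\right)^{1/2}.
\]
The last sum is at most $2H$ if $d\neq3$, and equals $J=O(\log(2/s))$ if $d=3$. By (\ref{eq:scales}), $\int(g_\theta-f_\theta)^2\,dP$ obeys a bound of the asserted form, uniformly in $\theta$.

To ensure measurability in $\theta$, partition the sphere into finitely many Borel cells of diameter at most $\sqrt s$ and use a single $g_\theta$ throughout each cell. Because $\|f\|\leq1$, this adds at most $\sqrt s$ to each root mean squared error. Lemma~\ref{lm:average}, with $z=f(x)$, produces the required $g$.
\hfill $\Box$

\section{Obstructions}
\label{obstruct}

We describe two families of spaces on which ALE fits poorly. Lemma~\ref{lm:transfer} in Appendix~A converts them to support models.

\subsection{Below the projection constant}

Let $\theta_1,\theta_2,\ldots$ be a dense sequence in the unit sphere of $\R^d$, and consider $k$ so large that $\theta_1,\ldots,\theta_k$ span $\R^d$. Let $X_k=[-k,k]^k$, with the supremum metric. Let $\iota_kz=(\theta_1^\top z,\ldots,\theta_k^\top z)$, let $c_k:\R^k\to X_k$ truncate each coordinate, and put $\pi_k=c_k\circ\iota_k$. For a random vector $Y\in\R^d$ with finite second moment, let $\X_k(Y)$ denote the cube $X_k$ equipped with the distribution of $\pi_kY$. A prime on a random vector denotes an independent copy.

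\begin{lemma}
\begin{itemize}
\item[(a)] As $k\to\infty$, the spaces $\X_k(Y)$ satisfy $V\to\E\|Y-Y'\|^2$ and $S_\infty\to0$.
\item[(b)] If $Z$ is standard normal in $\R^d$ and $g:X_k\to\R^d$ is $K$-Lipschitz, then
\[
\E\left\|g(\pi_kZ)-g(\pi_kZ')\right\|^2\leq(K/\lambda_d)^2\,\E\|Z-Z'\|^2=2d(K/\lambda_d)^2 .
\]
\end{itemize}
\label{lm:gauss}
\end{lemma}

\subparagraph{Proof}
(a) The distance $\|\pi_kz-\pi_kz'\|_\infty$ is at most $\|z-z'\|$ and converges to it. Define $f_k(\iota_kz)=z$ for $\|z\|<k$, and $f_k=0$ elsewhere on $X_k$. Then $f_k(\pi_kz)=z\,1\{\|z\|<k\}$ for all $z$. Both claims follow by dominated convergence.

(b) The map $G=g\circ c_k$ is $K$-Lipschitz on $(\R^k,\|\cdot\|_\infty)$. Convolution approximates it uniformly by smooth $K$-Lipschitz maps, so we may assume that $G$ is smooth. Fix $z$ and let $v_1,\ldots,v_k\in\R^d$ be the partial derivatives of $G$ at $\iota_kz$. The Jacobian of $G\circ\iota_k$ at $z$ is $M(z)=\sum_iv_i\theta_i^\top$. We bound it by the random sign argument used to prove Grothendieck's inequality \cite{Rietz}. For $u\sim\nu$, let
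\[
W=\sum_i{\rm sign}(u^\top\theta_i)\,v_i .
\]
The Lipschitz condition gives $\|W\|\leq K$, and rotational symmetry gives $\E[Wu^\top]=(\lambda_d/d)M(z)$. The coordinates of $\sqrt d\,u$ are orthonormal in $L^2(\nu)$. By Bessel's inequality,
\[
d\,(\lambda_d/d)^2\,\|M(z)\|_F^2\leq\E\|W\|^2\leq K^2 .
\]
Now apply the Gaussian Poincar\'e inequality, ${\rm Var}\,h(Z)\leq\E\|\nabla h(Z)\|^2$ \cite{Chen}, to each coordinate of $G\circ\iota_k$. This gives
\[
\E\|G(\iota_kZ)-G(\iota_kZ')\|^2\leq2\,\E\|M(Z)\|_F^2\leq2d(K/\lambda_d)^2 .
\]
\hfill $\Box$

\subsection{At every Lipschitz constant}
\label{twins}

The second family starts with a Euclidean configuration and shortens the distances along a matching. Unconstrained embedding can ignore these few distances. ALE must honor them, and in doing so it spoils many others.

\begin{lemma}
For each $K\geq1$ there is a $c=c(d,K)>0$ with the following property. For every $s\in(0,1]$, some finite space of diameter at most one has $S_\infty\leq s/2$ and $S_K\geq cs^\beta$.
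\label{lm:twins}
\end{lemma}

\subparagraph{Proof}
Let $\tau=1/(4K)$. The set $X\subset\R^d$ consists of $d+1$ affinely independent anchors $a_0,\ldots,a_d$, which depend only on $d$ and $K$, and $n$ pairs of twins.
\begin{itemize}
\item If $d=1$, then the anchors are $\pm\tau$, $n=1$, and the twins are $\pm t$ with $t=1$.
\item If $d\geq2$, then the anchors lie in $[-2,-1]^{d-1}\times[-\tau,\tau]$. For an integer $m\geq1$, let $t=\tau/m$. The twins are $(u,\pm t)$ for $u\in\{1/m,2/m,\ldots,1\}^{d-1}$, so that $n=m^{d-1}$.
\end{itemize}
Let $\Delta$ be Euclidean distance, except that twins are at distance $2\tau t$ from each other instead of $2t$.

A triangle contains at most one pair of twins $x,x'$. To see that $\Delta$ is a metric, it therefore suffices to check that $|\,\|x-y\|-\|x'-y\|\,|\leq2\tau t$ for every third point $y$. This is clear if $d=1$. If $d\geq2$ and $y=(u',v)$, then
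\[
\bigl|\,\|x-y\|-\|x'-y\|\,\bigr|=\frac{4t|v|}{\|x-y\|+\|x'-y\|}\leq\frac{2t|v|}{\|u-u'\|}\leq2\tau t .
\]
The diameter is at most $3\sqrt d$. Give each twin probability $w\leq1/(4n)$ and divide the remaining probability equally among the anchors. The inclusion of $X$ in $\R^d$ shows that $S_\infty\leq8nw^2t^2$.

We claim that $S_K\geq c\,nwt^2$. Here and below, constants depend only on $d$ and $K$. Let $g$ be $K$-Lipschitz, so that $|D_g^2-\Delta^2|\leq C|D_g-\Delta|$. Choose numbers $\mu_i$ such that $\sum\mu_i=0$ and $\sum\mu_ia_i$ is the last coordinate vector, and let $b=\sum\mu_ig(a_i)$. Then
\[
\|b\|^2-1=-\frac12\sum_{i,j}\mu_i\mu_j\,(D_g^2-\Delta^2)(a_i,a_j).
\]
Each anchor has probability at least $1/(2d+2)$, so there is a $c_0>0$ such that $\sigma(g)\leq c_0$ implies $\|b\|\leq2$. If $\sigma(g)>c_0$, then the claim holds because $nwt^2\leq1$. Otherwise, consider twins $x,x'$ with last coordinates $t,-t$. We have
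\begin{eqnarray*}
\sum_i\mu_i\left[\Delta(x',a_i)^2-\Delta(x,a_i)^2\right] & = & 4t,\\
\sum_i\mu_i\left[D_g(x',a_i)^2-D_g(x,a_i)^2\right] & = & 2b^\top(g(x)-g(x'))\ \leq\ 8K\tau t\ =\ 2t.
\end{eqnarray*}
Subtracting and squaring,
\[
t^2\leq C\sum_i\left[(D_g-\Delta)(x,a_i)^2+(D_g-\Delta)(x',a_i)^2\right].
\]
Multiplying by $w$ and summing over the pairs of twins gives $nwt^2\leq C'\sigma(g)$, as claimed.

If $d\leq3$, take one pair of twins and $w=\sqrt s/4$. Then $S_\infty\leq s/2$ and $S_K\geq c\sqrt s$. If $d\geq4$, take $m=\lceil s^{-1/(d+1)}\rceil$ and $w=1/(4n)$. Then $S_\infty\leq m^{-(d+1)}/2\leq s/2$ and $S_K\geq c\,m^{-2}\geq c's^{2/(d+1)}$. Dividing $\Delta$ by $3\sqrt d$ completes the construction.
\hfill $\Box$

\section{The Price of the Constraint}
\label{price}

\subsection{In normalized stress}

Our first main result is scale-free and requires no bound on the diameter.

\begin{theorem}
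For every $d\geq1$, $p\geq2$, and $K>0$,
\[
\lim_{s\downarrow0}\ \sup\left\{\frac{S_K}V:\ \frac{S_\infty}V\leq s\right\}=\left(1-\frac K{\lambda_d}\right)_+^2 ,
\]
where the supremum is taken either over all support models of dimension $p$ or over all spaces with $V>0$.
\label{thm:threshold}
\end{theorem}

\subparagraph{Proof}
By Lemma~\ref{lm:gauss}, the spaces $\X_k(Z)$ satisfy $V\to2d$, $S_\infty\to0$, and $S_K^{1/2}\geq V^{1/2}-(K/\lambda_d)\sqrt{2d}$. Together with Lemma~\ref{lm:transfer}, this gives the lower bound.

For the upper bound, it suffices to treat $K=\lambda_d$. Larger values only relax the constraint, and smaller values follow from (\ref{eq:shrink}) with $a=K/\lambda_d$. Write $\lambda=\lambda_d$, fix $\eta\in(0,1/4)$, and consider a space with $V=1$ and $S_\infty\leq s$. We will repair the embedding on a ball of controlled radius and send remote points along a ray.

Choose $o\in X$ such that $\rho=\Delta(o,\cdot)$ satisfies $\int\rho^2\,dP\leq1$. Among the radii $R=\eta^{-i}$, $1\leq i\leq\lceil1/\eta\rceil$, there is one for which $A=\{R<\rho\leq R/\eta\}$ satisfies $\int_A\rho^2\,dP\leq\eta$. Let $B=\{\rho\leq R\}$ and $F=\{\rho>R/\eta\}$. Note that $P(B^c)\leq\eta^2$. Define
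\[
\delta=(2R-\rho)_+\qquad\mbox{and}\qquad
\Delta'(x,y)=\min\{\Delta(x,y),\,\delta(x)+\delta(y)\}.
\]
Because $\delta$ is nonnegative and $1$-Lipschitz, $\Delta'$ is a pseudometric. It is bounded by $4R$, agrees with $\Delta$ on $B$, and collapses $\{\rho\geq2R\}$ to a point. Equip the compact quotient with the conditional distribution $P(\cdot\mid B)$. Its optimal unconstrained stress is less than $2s$, and $R$ is bounded in terms of $\eta$. Hence, if $s$ is small enough in terms of $\eta$ and $d$, then Theorem~\ref{thm:endpoint} and (\ref{eq:perturb}) provide a map $g_0$ that is $\lambda$-Lipschitz for $\Delta'$ and has conditional stress at most $\eta$.

For a fixed unit vector $u$, let $g=g_0+(\rho-2R)_+u$. This map is $\lambda$-Lipschitz on $\{\rho\leq2R\}$ and $1$-Lipschitz on $\{\rho\geq2R\}$. If $\rho(x)\leq2R\leq\rho(y)$, then
\[
D_g(x,y)\leq\lambda(2R-\rho(x))+(\rho(y)-2R)\leq\lambda\Delta(x,y).
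\]
Thus $g$ is $\lambda$-Lipschitz on $X$, and $|D_g-\Delta|(x,y)\leq\lambda(\rho(x)+\rho(y))$ for all pairs.

The contributions to $\sigma(g)$ from $B\times B$, $B\times A$, and $B^c\times B^c$ are therefore at most $\eta$, $4\lambda^2\eta$, and $4\lambda^2\eta^2$. If $x\in B$ and $y\in F$, then $\|g_0(x)-g_0(y)\|\leq2\lambda R$ and $|\Delta(x,y)-\rho(y)|\leq R$, so
\[
|D_g-\Delta|(x,y)\leq(2\lambda+3)R\leq5\lambda\eta\,\rho(y).
\]
Hence $B\times F$ contributes at most $25\lambda^2\eta^2$. Including the transposed pairs, $\sigma(g)\leq63\lambda^2\eta$. As $\eta$ was arbitrary, the proof is complete.
\hfill $\Box$

\bigskip

The loss in the Gaussian example can be incurred by merely shrinking a good embedding, which would not harm a scale-invariant decision rule. In general, however, the damage cannot be undone by rescaling.

\begin{theorem}
Let $1\leq K<\lambda_d$ and $p\geq2$. There exist $c>0$ and support models of dimension $p$, with $S_\infty/V$ arbitrarily small, on which every ALE minimizer $g$ satisfies $\sigma(ag)\geq cV$ for all $a\geq0$.
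\label{thm:shape}
\end{theorem}

\subparagraph{Proof}
Fix $a_0\in(1,\lambda_d/K)$. Let $Y$ be an equal mixture of $Z$ and a point mass at $z_0$, where $\|z_0\|$ is so large that $(a_0-1)\|z_0\|/2\geq1+a_0\sqrt d$. On $\X_k(Y)$, $V$ is bounded and $S_\infty\to0$. The $1$-Lipschitz function $\Delta(\cdot,\pi_kz_0)$, viewed as a map into a line, fits all distances to $\pi_kz_0$ exactly. Its stress is therefore at most $\E\|Z-Z'\|^2/4=d/2$.

Let $g$ be any $K$-Lipschitz map with $\sigma(g)\leq d/2$. If $a\leq a_0$, then the pairs drawn from the Gaussian component give, by Lemma~\ref{lm:gauss},
\[
\sigma(ag)^{1/2}\geq\tfrac12(1-a_0K/\lambda_d)\sqrt{2d}-o(1).
\]
Let $N$ be the norm of $\Delta$ restricted to pairs drawn from different components. Then $N\geq\|z_0\|/2$ for large $k$, and the corresponding norm of $D_g$ is at least $N-\sqrt d>0$. If $a\geq a_0$, then $\sigma(ag)^{1/2}\geq a_0(N-\sqrt d)-N\geq1$. Thus $\inf_a\sigma(ag)\geq c'>0$, uniformly in $g$ and in large $k$.

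Fix a large $k$ and apply Lemma~\ref{lm:transfer}. The function $\Delta(\cdot,\pi_kz_0)$ is defined on each approximating model, so every limit $g$ of ALE minimizers $g_j$ satisfies $\sigma(g)\leq d/2$. The quantity
\[
\inf_a\sigma(ag)=V-\langle D_g,\Delta\rangle_P^2/\|D_g\|_P^2
\]
passes to such limits, because $\|D_g\|_P>0$. Hence all ALE minimizers satisfy $\inf_a\sigma(ag_j)\geq c'/2$ for large $j$.
\hfill $\Box$

\subsection{In raw stress}

We now determine how quickly the loss vanishes when $K\geq\lambda_d$.

\begin{theorem}
Fix $d\geq1$, $p\geq2$, and $K\geq\lambda_d$. Let $\Phi(s)$ be the supremum of $S_K$ over support models of dimension $p$ with diameter at most one and $S_\infty\leq s$. If $(d,K)\neq(3,3/2)$, then there exist $c,C>0$, depending only on $d$ and $K$, such that
\[
c\,s^{\min\{1/2,\,2/(d+1)\}}\ \leq\ \Phi(s)\ \leq\ C\,s^{\min\{1/2,\,2/(d+1)\}}
\qquad(0<s\leq1).
\]
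If $(d,K)=(3,3/2)$, then $c\sqrt s\leq\Phi(s)\leq C\sqrt{s\log(2/s)}$. The same bounds hold if support models are replaced by arbitrary spaces.
\label{thm:rate}
\end{theorem}

\subparagraph{Proof}
The lower bounds follow from Lemmas \ref{lm:twins} and \ref{lm:transfer}. For the upper bounds, choose $f$ with $\sigma(f)\leq\min\{2s,1\}$. If $K>\lambda_d$, apply Theorem~\ref{thm:margin} with $\Lambda=\lambda_d$; if $K=\lambda_d$, apply Theorem~\ref{thm:endpoint}. Then use (\ref{eq:perturb}).
\hfill $\Box$

\bigskip

In particular, no finite $K$ guarantees that ALE comes within a constant factor of the unconstrained optimum, even on the line.

These results can be read as statements about risk. If $\ell_1,\ell_2$ are drawn independently from $P$, then $\sigma(g)$ is the Bayes risk, under squared error loss, of estimating $\Delta(\ell_1,\ell_2)$ by $D_g(\ell_1,\ell_2)$. More generally, fix a state of nature and an action function $\phi$ of the $n\times n$ matrix of embedded distances, as in \cite{TP26}. The oracle that uses the embedding $g$ has
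\[
\mbox{\tt Risk}(g)=\E\,\mbox{\tt Loss}\left(\phi\left([D_g(\ell_i,\ell_j)]\right)\right).
\]

\begin{cor}
Suppose that $\diam X\leq1$ and $K>\lambda_d$. Suppose that each pair $(\ell_i,\ell_j)$, $i\neq j$, has density at most $B$ with respect to $P\times P$, and that $\mbox{\tt Loss}\circ\phi$ is $L$-Lipschitz in the norm $\|\cdot\|_F/n$. If $\sigma(f)\leq s\leq1$ and $g$ is any ALE minimizer, then
\[
|\mbox{\tt Risk}(g)-\mbox{\tt Risk}(f)|\leq C(d,K)\,L\sqrt B\,s^{\beta/2}.
\]
\end{cor}

\subparagraph{Proof}
By the Cauchy-Schwarz inequality, the difference is at most $L\sqrt B\,\|D_g-D_f\|_P\leq L\sqrt B\,(\sqrt{S_K}+\sqrt s)$. Apply Theorem~\ref{thm:rate}.
\hfill $\Box$

\subsection{Under a curvature bound}

The threshold $\lambda_d$ protects against all manifolds at once. On a given manifold, the need for $K>1$ is caused by negative curvature.

\begin{theorem}
Let $\M$ be a closed connected Riemannian manifold of dimension at least two, scaled to have diameter at most one.
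\begin{itemize}
\item[(a)] If the sectional curvature of $\M$ is at least $-\kappa^2$ and $K>\sinh(\kappa)/\kappa$, then $S_K\leq C(d,K,\kappa)\,S_\infty^\beta$ for every probability measure on $\M$.
\item[(b)] Let $d\geq2$. Then $\M$ has nonnegative sectional curvature if and only if $S_1\to0$ along every sequence of smooth, strictly positive densities on $\M$ for which $S_\infty\to0$.
\end{itemize}
\label{thm:curv}
\end{theorem}

\subparagraph{Proof}
Part (a) follows from Corollary~\ref{cor:LS}, Theorem~\ref{thm:margin}, and (\ref{eq:perturb}).

If the curvature is nonnegative and $S_\infty\to0$, then $S_K\to0$ for every $K>1$ by (a). By (\ref{eq:shrink}), $S_1^{1/2}\leq S_K^{1/2}+1-1/K$. Letting $K\downarrow1$ shows that $S_1\to0$.

For the converse, we use the three-point obstruction to Lipschitz extension \cite{LS,AKP}. Suppose that a tangent plane at $x_0$ has curvature $k<0$. Take unit vectors $v_1,v_2,v_3$ in that plane at mutual angles $2\pi/3$, and let $x_i=\exp_{x_0}(tv_i)$. For small $t>0$ and distinct $i,j\in\{1,2,3\}$, the expansion of distance in normal coordinates gives
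\[
\Delta(x_i,x_j)^2=3t^2-kt^4/4+O(t^5)>3t^2 .
\]
On the other hand, every $1$-Lipschitz $g$ satisfies
\[
\sum_{1\leq i<j\leq3}D_g(x_i,x_j)^2\leq3\sum_{i=1}^3D_g(x_i,x_0)^2\leq9t^2 .
\]
Any three-point metric embeds in the plane. Thus the uniform distribution on $\{x_1,x_2,x_3\}$ has $S_\infty=0<S_1$. Approximate it weakly by smooth, strictly positive densities on $\M$. The proof of Lemma~\ref{lm:transfer}(c), with every $\M_j=\M$, shows that $S_\infty\to0$ while $S_1$ stays bounded away from zero.
\hfill $\Box$

\section{Discussion}
\label{discuss}

Our results identify a default value for the tuning parameter of ALE. The constant $K=\lambda_d$ depends only on the embedding dimension, which the analyst chooses, and it is the smallest constant for which a nearly Euclidean support model is always embedded nearly isometrically. A larger fixed $K$ does not improve the worst-case exponent.

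Knowledge of the manifold may justify a smaller value. If the geodesics of $\M\subset\R^q$ have radius of curvature at least $r_0$, then the Gauss equation bounds the sectional curvature below by $-2/r_0^2$. After rescaling, Theorem~\ref{thm:curv}(a) applies with $\kappa=\sqrt2\,\diam(\M)/r_0$, where the diameter is intrinsic. The resulting condition on $K$ does not involve $d$.

Several caveats are in order. The lower bounds in Theorems \ref{thm:threshold}--\ref{thm:rate} are worst-case statements, obtained from manifolds whose curvature and topology are not controlled. A particular manifold may enjoy a better rate. Our results are informative when the optimal stress is small, and they say little about manifolds that are far from Euclidean. Like the theory in \cite{TP24,TP26}, they concern global minimizers, although the proof of Theorem~\ref{thm:endpoint} is constructive and can be applied to any configuration that an algorithm returns.

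Two questions remain open. We do not know whether the factor $\sqrt{\log(2/s)}$ is needed in the single case $(d,K)=(3,3/2)$. Nor have we determined how the constants in Theorem~\ref{thm:rate} depend on $K$, which would indicate how quickly to increase $K$ as the fit improves.

\section*{Appendix A: From Spaces to Support Models}

We rely on the fact that every compact length space is a Gromov-Hausdorff limit of smooth, closed, connected Riemannian surfaces \cite{Cassorla}.

\begin{lemma}
Let $\X=(X,\Delta,P)$ be a space with $V>0$ and let $p\geq2$. There exist support models $(\M_j,\Delta,P_j)$ of dimension $p$, with $\diam\M_j\leq\diam X$, and a compact metric space $\Omega$ that contains $X$ and every $\M_j$ isometrically, such that
\begin{itemize}
\item[(a)] $P_j$ converges weakly to $P$ in $\Omega$;
\item[(b)] any sequence of $K$-Lipschitz maps $g_j:\M_j\to\R^d$, after translation and extension to $\Omega$, has a subsequence that converges uniformly to a map that is $K$-Lipschitz on $X$; and
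\item[(c)] $V(\M_j)\to V(\X)$, $\limsup S_\infty(\M_j)\leq S_\infty(\X)$, and $\liminf S_K(\M_j)\geq S_K(\X)$.
\end{itemize}
\label{lm:transfer}
\end{lemma}

\subparagraph{Proof}
Embed $X$ in the Banach space $C(X)$ by $x\mapsto\Delta(x,\cdot)$, and let $\hat X$ be the closed convex hull of the image. This is a compact length space with the same diameter as $X$. Approximate it by surfaces, multiply these by flat $(p-2)$-dimensional tori whose diameters tend to zero, and rescale by factors tending to one so as to meet the diameter bound. The resulting $\M_j$ converge to $\hat X$ in the Gromov-Hausdorff sense. We can therefore metrize the disjoint union $\Omega$ of $\hat X$ and the $\M_j$ so that $\M_j\to\hat X$ in Hausdorff distance, which makes $\Omega$ compact.

For (a), push $P$ to $\M_j$ by a Borel map that moves points by $o(1)$, then apply the heat kernel of $\M_j$ for a sufficiently short time.

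For (b), translate each $g_j$ so that it vanishes somewhere and extend its coordinates to $K$-Lipschitz functions on $\Omega$. The Arzel\`a-Ascoli Theorem gives a uniformly convergent subsequence. The limit is $K$-Lipschitz on $X$, because every point of $X$ is a limit of points of $\M_j$.

For (c), note that $P_j\times P_j\to P\times P$ weakly. Hence $V$ converges, as does the stress of any uniformly convergent sequence of continuous maps on $\Omega$. Such maps are dense in $L^2(P;\R^d)$, which contains every map of finite stress, so (\ref{eq:perturb}) gives the claim about $S_\infty$. Applying (b) to ALE minimizers gives the claim about $S_K$.
\hfill $\Box$

\end{document}
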